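# Noise-tolerant fair classification without noise rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is fair with respect to a noisy sensitive attribute can be unfair with respect to the true one. Lamy, Zhong, Menon and Verma showed that, for two groups under mutually contaminated noise, it is enough to shrink the fairness tolerance by a factor determined by the noise rates. These rates are rarely known, and in general the data do not determine them. We ask whether fairness can be guaranteed without them, and show that it can. For any number of groups and any unknown invertible noise matrix, we compute from the noisy sample a convex upper bound on the true disparity. Its validity needs no assumption on the clean distribution, and the noise may depend on the instance up to a specified level. For linearly independent groups and instance-independent noise, a refinement converges to the smallest bound that the noisy distribution permits. When every group has an unknown anchor set, our learner also competes with the best fair classifier, and we prove that its sample complexity is minimax optimal up to a constant factor.

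## 1 Introduction

Group fairness constraints compare the behaviour of a classifier across the values of a sensitive attribute. When that attribute is recorded with error, the recorded groups are mixtures of the true ones, and the comparison understates the true disparity.

Lamy et al. (2019, Theorem 2) quantified this effect for two groups. Let $\Lambda$ be the mean-difference score, $D$ the clean distribution, and $\tilde D$ a mutually contaminated version with noise rates $\alpha,\beta$. Then

$$\Lambda_D(f)\le\tau\iff\Lambda_{\tilde D}(f)\le\tau(1-\alpha-\beta).\tag{1}$$

Their algorithm substitutes estimates of $\alpha,\beta$ into (1). They leave categorical attributes and instance-dependent noise open. Later work handles categorical attributes when the noise matrix is known, or when additional data reveal it.

Two common situations offer no such knowledge:

1. Respondents conceal their group, at rates that differ between groups, and nobody can verify their answers.
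2. A curator adds privacy noise to an attribute that was already misreported. The added noise is known, but the total noise is not.

Noise-rate estimators do not settle the matter. They require identifying assumptions, and if these fail, the resulting constraint can be too weak without any warning. One may therefore ask what can be guaranteed from a single noisy attribute alone, and at what statistical cost. Our contributions are as follows.

**(C1)** We give a version of (1) for $k$ groups that contains no noise parameter. One direction always holds, and we determine exactly when both do (Theorem 2).

**(C2)** Our main result is a finite-sample version that is valid for every clean distribution and every invertible noise matrix, and tolerates instance-dependent noise (Theorem 3). A refinement converges to the sharp bound (Corollary 4).

**(C3)** Suppose each group has an anchor set of mass $\gamma$ somewhere in a class $\mathcal S$. We show that learning over a class $\mathcal F$, with tolerance $\tau$ and slack $\epsilon$, has minimax sample complexity

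$$\Theta\left(\frac{\sigma^2}{\epsilon^2}\Big(\log|\mathcal F|+\frac{\tau^2k\log|\mathcal S|}{\gamma}\Big)\right)$$

over the parameter range of Theorem 6. Here $\sigma$ generalises $1/(1-\alpha-\beta)$. The largest tolerable level of instance dependence is $\Theta(\epsilon/\sigma)$. The algorithm is told neither $\sigma$ nor $\gamma$.

We discuss earlier work in §2 and fix notation in §3. The results are stated in §4 and proved in Appendix A.

## 2 Related work

Our problem draws on two lines of research.

### 2.1 Fair machine learning

Mozannar et al. (2020) give finite-sample guarantees for several groups under randomised response. Celis et al. (2021a) treat general flipping matrices and linear-fractional metrics. Both take the noise matrix as input. In the latter work, errors in that input pass into the fairness guarantee.

Other methods use different side information. Wang et al. (2020) use total variation bounds or auxiliary data, and Kallus et al. (2022) use an auxiliary dataset containing the true attribute. Zhu et al. (2023) use three conditionally i.i.d. proxies. Celis et al. (2021b) allow adversarial errors in a bounded fraction of the sample, at a cost that grows with that fraction. Awasthi et al. (2020) analyse post-processing under an imperfect attribute.

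We use one noisy attribute, no validation data, and no bound on the noise rates.

### 2.2 Noise-tolerant classification

For two components, Blanchard et al. (2010) showed that a contamination proportion admits a distribution-free confidence bound on one side. Our approach rests on this idea, since that side is the one fairness needs. Blanchard et al. (2016) describe the maximally denoised pair of distributions, and Scott (2015) gives a rate of estimation under an anchor condition.

For several components, Blanchard and Scott (2014) introduced joint irreducibility. Katz-Samuels et al. (2019) use it to recover the components. De Juan et al. (2026) give finite-sample guarantees for estimating a transition matrix. Any such point estimate requires an identifying assumption. Without one, the compatible models form a set, studied by Molinari (2008) and Henry et al. (2014).

The geometry behind Theorem 2 comes from these works. What we add is a finite-sample fairness certificate for $k$ groups that needs no identifying assumption, adapts to the noise, and attains the optimal rate when anchors exist.

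## 3 Background and notation

Table 1 collects the main symbols. We write $Qg=\int g\,dQ$, and $\Delta$ for the probability simplex in $\mathbb R^k$. Suprema over function classes are assumed measurable.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $Z=(X,Y)$ | instance and label | $P$ | law of $Z$ |
| $A,\tilde A$ | true and noisy attribute | $\pi,q$ | their base rates |
| $D_a,\tilde D_b$ | law of $Z$ in a true or noisy group | $M$ | noise matrix |
| $w^a$ | row $a$ of $M^{-1}$ | $\sigma$ | noise amplification |
| $\mathcal F,\mathcal S$ | classifiers and test sets | $\xi$ | instance dependence |

*Table 1: Main symbols.*

### 3.1 Standard binary classification

Let $\mathcal F$ be a class of maps $\mathcal X\to\{0,1\}$, and let $L(f)=\mathbb P[f(X)\ne Y]$. As in Agarwal et al. (2018), a learner may return a finite mixture $f\in\operatorname{conv}\mathcal F$. Losses extend to mixtures by linearity. The growth function of a class $\mathcal G$ is denoted by $\Pi_{\mathcal G}$.

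### 3.2 Fairness-aware classification

Let $D$ be the law of $(Z,A)$, where $A\in[k]$, $k\ge2$, and all base rates $\pi_a$ are positive. A fairness loss $\bar\ell:\{0,1\}^2\to\{0,1\}$ defines $h_f(x,y)=\bar\ell(f(x),y)$. For any measurable $h$ with values in $[0,1]$, let

$$\Lambda_D(h)=\max_{a,a'}\,(D_ah-D_{a'}h).$$

We abbreviate $\Lambda_D(h_f)$ to $\Lambda_D(f)$, and do the same for the other scores below. The benchmark is

$$L^*(\tau)=\inf\{L(f):f\in\operatorname{conv}\mathcal F,\ \Lambda_D(f)\le\tau\}.$$

Demographic parity is the case $\bar\ell(\hat y,y)=\hat y$. For equality of opportunity, apply our noise model and disparity bounds to the laws conditioned on $Y=1$, using the positive examples as the sample.

For $\theta\in\mathbb R^k$ we write $D_\theta=\sum_a\theta_aD_a$. The same convention applies to other families of $k$ measures.

### 3.3 Mutually contaminated learning

Let $\tilde D$ be the law of $(Z,\tilde A)$, where $\tilde A\in[k]$ has positive base rates $q_b$. Only the attribute is corrupted, so $Z$ still has law $P$. We call $\tilde D$ a *mutually contaminated* (MC) version of $D$ if

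$$\tilde D_b=\sum_aM_{ba}D_a$$

for an invertible row-stochastic matrix $M$. In that case we also say that $D$ *explains* $\tilde D$. For $k=2$, invertibility means $\alpha+\beta\ne1$.

The groups are *jointly irreducible* if $D_\theta$ is a probability measure only when $\theta\in\Delta$. A *$\gamma$-anchor* for group $a$ is a set $S$ with $D_a(S)\ge\gamma>0$ and $D_{a'}(S)=0$ for all $a'\ne a$. If every group has an anchor, the groups are jointly irreducible.

## 4 Fairness under unknown sensitive attribute noise

Whatever the noise matrix, each true group is a linear combination of the noisy groups that gives no set negative mass. We will enforce fairness across all such combinations.

### 4.1 Sensitive attribute noise model

We allow a departure from MC noise of size $\xi\ge0$. That is, we assume that for some unknown invertible row-stochastic $M$,

$$\sum_bq_b\Big(\tilde D_b(S)-\sum_aM_{ba}D_a(S)\Big)^2\le\xi^2P(S)^2\quad\text{for all measurable }S.\tag{2}$$

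MC noise is the case $\xi=0$. Positive values cover instance-dependent flipping.

**Lemma 1.** *Let $T_{ab}(z)=\mathbb P[\tilde A=b\mid A=a,Z=z]$ and $T_{ab}=\mathbb P[\tilde A=b\mid A=a]$. Suppose that $T$ is invertible and $\sum_b(T_{ab}(z)-T_{ab})^2/q_b\le\xi^2$ for all $a,z$. Then (2) holds.*

Thus $\xi$ limits only how much the flipping probabilities vary with the instance. The probabilities themselves may be large.

Let $w^1,\dots,w^k$ be the rows of $M^{-1}$. Each sums to one. Define the *noise amplification*

$$\sigma=\max_a\|w^a\|_q,\qquad\text{where }\ \|w\|_q^2=\sum_bw_b^2/q_b.$$

For two groups with balanced $q$, it has order $1/(1-\alpha-\beta)$.

### 4.2 Fairness constraints under MC learning

For $k\ge3$, rescaling the tolerance cannot give an equivalence in general. For example, noise that mixes only groups 1 and 2 can shrink the disparity of the group rates $(1,0,\frac12)$ while preserving that of $(0,0,1)$. We therefore change the score.

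Let $\mathcal K(\tilde D)$ be the set of probability measures in the linear span of $\tilde D_1,\dots,\tilde D_k$. It is convex, finite-dimensional and compact. Define

$$\Lambda^*_{\tilde D}(h)=\max_{Q,Q'\in\mathcal K(\tilde D)}(Qh-Q'h),\qquad\Lambda^\sharp_{\tilde D}(h)=\sup_{D'\text{ explains }\tilde D}\Lambda_{D'}(h).$$

Both scores depend on $\tilde D$ alone. By definition, $\Lambda^\sharp$ is the smallest such score that always bounds the true disparity.

**Theorem 2.** *Let $\tilde D$ be an MC version of $D$.*

*(a) For every $h$, we have $\Lambda_D(h)\le\Lambda^\sharp_{\tilde D}(h)\le\Lambda^*_{\tilde D}(h)=\Lambda^*_D(h)$.*

*(b) The equivalence*

$$\Lambda_D(h)\le\tau\iff\Lambda^*_{\tilde D}(h)\le\tau$$

*holds for all $h$ and $\tau$ if and only if $\mathcal K(D)=\operatorname{conv}\{D_1,\dots,D_k\}$. In particular, it holds for jointly irreducible groups.*

*(c) If $k=2$, then $\Lambda^\sharp_{\tilde D}=\Lambda^*_{\tilde D}$. For every $k$, $D$ and $\epsilon>0$, some MC version $\tilde D$ of $D$ satisfies $\Lambda^\sharp_{\tilde D}(h)\ge\Lambda^*_D(h)-\epsilon$ for all $h$.*

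By (a), the constraint $\Lambda^*\le\tau$ does not become more conservative as the noise grows. By (c), $\Lambda_D^*$ is the best bound that can be certified uniformly over noise matrices.

If the rows of $M^{-1}$ are known to lie in a set $\mathcal W$, one can restrict the maximum to measures $\tilde D_w$ with $w\in\mathcal W$. When $\mathcal W$ consists of exactly those rows, the score equals $\Lambda_D$. For $k=2$ this recovers (1).

### 4.3 Algorithmic implications

Suppose now that we have $n$ independent draws from $\tilde D$. Let $n_b$ be the size of noisy group $b$, let $\hat q_b=n_b/n$, and let $\hat D_b$ be its empirical law. We test nonnegativity on a user-chosen nonempty class $\mathcal S$ of measurable subsets of $\mathcal X\times\{0,1\}$. For $\delta\in(0,1)$, put

$$d_{\mathcal F}=\log\frac{16k\,\Pi_{\mathcal F}(2n)}\delta,\qquad d_{\mathcal S}=\log\frac{16k\,\Pi_{\mathcal S}(2n)}\delta,$$

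$$\|w\|^2=\sum_b\frac{w_b^2}{\hat q_b},\qquad\zeta=3\sqrt{\frac{d_{\mathcal F}}n}+2\xi.$$

For $p\in\Delta$ and $S\in\mathcal S$, put

$$U_p(S)=\sum_bp_b\Big(3\hat D_b(S)+\frac{8d_{\mathcal S}}{n_b}\Big),\qquad\rho(p,S)=2\sqrt{\frac{d_{\mathcal S}U_p(S)}n}+5\xi\,U_{\hat q}(S).$$

The sampling error of $\hat D_{w^a}$ scales with the unknown norm $\|w^a\|$, so the algorithm must first bound this norm from the data. It does so with a seminorm $\nu$, for which we allow two choices. Each comes with a factor $G$.

- *Exact:* $\nu(w)=\|w\|$ and $G=1$.
- *Randomised:* $\nu(w)=2\max_{j\le J}|\langle g_j,w\rangle|$, where $J=\lceil\log_2(4/\delta)\rceil$ and the $g_j$ are independent $N(0,\operatorname{diag}(1/\hat q_b))$ vectors. Here $G=\sqrt{8\log(8kJ/\delta)}$.

> **Algorithm 1: Fair classification without noise rates.**
>
> **Input:** the noisy sample, $\mathcal F$, $\mathcal S$, $\tau$, $\delta$, $\xi$.
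>
> 1. If $\min_bn_b<16d_{\mathcal S}$, abstain.
> 2. Let $\mathcal B$ be the set of $w$ with $\|w\|\le1$ for which some $p\in\Delta$ satisfies $\hat D_w(S)+\rho(p,S)\ge0$ for all $S\in\mathcal S$.
> 3. Define $\hat R$ by $1/\hat R=\min\{|\mathbf 1^\top w|:w\in\mathcal B,\ \nu(w)\ge1\}$.
> 4. Let $\hat{\mathcal K}=\{w\in\hat R\mathcal B:\mathbf 1^\top w=1\}$.
> 5. Let $\hat\Lambda(f)=\max_{w,w'\in\hat{\mathcal K}}(\hat D_wh_f-\hat D_{w'}h_f)+2\hat R\zeta$.
> 6. Return an empirical error minimiser $\hat f$ in $\{f\in\operatorname{conv}\mathcal F:\hat\Lambda(f)\le\tau\}$.

The algorithm also abstains if the minimum in step 3 is zero, or if a set it optimises over is empty. If it abstains before step 6, we set $\hat\Lambda=\infty$. For demographic parity, an abstention can be replaced by a constant classifier, which is exactly fair.

Since $\rho$ is concave in $p$, the set $\mathcal B$ is convex. It is also compact and contains $0$. For finite $\mathcal S$ and the randomised seminorm, step 3 consists of $2J$ second-order cone programs of size $O(k|\mathcal S|)$. Evaluating $\hat\Lambda(f)$ takes two more. Step 6 is ordinary fair learning under a convex constraint on the $k$ noisy group rates. For $k=2$ it is a mean-difference constraint with a data-dependent tolerance.

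We also define a refined score $\hat\Lambda^\sharp$. It restricts step 5 to pairs of rows of a common matrix $W$, where all rows of $W$ lie in $\hat{\mathcal K}$ and $W^{-1}$ is row-stochastic. We set $\hat\Lambda^\sharp=\infty$ whenever $\hat\Lambda=\infty$.

To measure how tight $\hat\Lambda$ is, consider a finite family $\mathcal T\subseteq\mathcal S$, and let

$$\Theta_{\mathcal T}=\{\theta:\mathbf 1^\top\theta=1,\ D_\theta(S)\ge0\text{ for all }S\in\mathcal T\}.$$

Call $\mathcal T$ a *$(\gamma,\kappa)$-frame* if $\max_aD_a(S)\ge\gamma>0$ for each $S\in\mathcal T$, and $\|\theta\|_1\le\kappa$ on $\Theta_{\mathcal T}$. Since $\Delta\subseteq\Theta_{\mathcal T}$, we have $\kappa\ge1$. Put

$$\Lambda_{\mathcal T}(f)=\max_{\theta,\theta'\in\Theta_{\mathcal T}}(D_\theta h_f-D_{\theta'}h_f).$$

One $\gamma$-anchor per group forms a $(\gamma,1)$-frame, for which $\Theta_{\mathcal T}=\Delta$ and $\Lambda_{\mathcal T}=\Lambda_D$. Frames appear only in the analysis.

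**Theorem 3.** *Assume only (2). With probability at least $1-\delta$, the following hold for all $f\in\operatorname{conv}\mathcal F$.*

*(a) We have $\Lambda_D(f)\le\hat\Lambda^\sharp(f)\le\hat\Lambda(f)$. In particular, any returned classifier satisfies $\Lambda_D(\hat f)\le\tau$.*

*(b) Let $\mathcal T$ be any $(\gamma,\kappa)$-frame, and put $\eta=\sqrt{kd_{\mathcal S}/(\gamma n)}+\xi$. If $G\kappa\sigma\eta\le10^{-3}$, then*

$$\hat\Lambda(f)\le(1+1700\,G\kappa\sigma\eta)\,\Lambda_{\mathcal T}(f)+22\,G\kappa\sigma\zeta.$$

*(c) If $\hat\Lambda(f)\le\tau$, the algorithm returns a classifier, and $L(\hat f)\le L(f)+2\zeta$.*

A poor choice of $\mathcal S$, or a failure of irreducibility, can therefore cost accuracy but cannot invalidate the fairness guarantee. With a rich enough $\mathcal S$, the refined score loses nothing in the limit.

**Corollary 4.** *Let $\xi=0$, and let $D_1,\dots,D_k$ be linearly independent. Use the exact seminorm, $\delta=n^{-2}$, and increasing classes $\mathcal S_n$ whose union is an algebra generating the measurable sets. If $d_{\mathcal S_n}$ and $d_{\mathcal F}$ are $o(n)$, then almost surely*

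$$\sup_f|\hat\Lambda^\sharp(f)-\Lambda^\sharp_{\tilde D}(f)|\to0,\qquad\limsup_{n}\ \sup_f\big(\hat\Lambda(f)-\Lambda^*_D(f)\big)\le0.$$

### 4.4 Noise rate and sample complexity

When anchors exist, the algorithm competes with the best classifier that is fair on the true groups.

**Corollary 5.** *There are absolute constants $c,C>0$ with the following property. Assume (2), and suppose that $\mathcal S$ contains a $\gamma$-anchor for every group. Let $0<\epsilon\le\tau\le1$ with $L^*(\tau-\epsilon)<\infty$. If*

$$\xi\le\frac{c\,\epsilon}\sigma\qquad\text{and}\qquad n\ge\frac{C\sigma^2}{\epsilon^2}\Big(d_{\mathcal F}+\frac{\tau^2k\,d_{\mathcal S}}\gamma\Big),$$

*then, with probability at least $1-\delta$, Algorithm 1 with the exact seminorm returns $\hat f$ such that*

$$\Lambda_D(\hat f)\le\tau,\qquad L(\hat f)\le L^*(\tau-\epsilon)+\epsilon.\tag{3}$$

*For the randomised seminorm, replace $\sigma$ by $G\sigma$.*

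Both terms in the sample size are necessary, and so is the condition on $\xi$.

**Theorem 6.** *Consider demographic parity. Let $k\ge2$, $\sigma^2\ge4k$, $0<\gamma\le\frac12$ and $0<10\epsilon\le\tau\le\frac1{10}$. Let $N_1,N_2\ge4k^2$ be integers.*

*Suppose that for all classes with $|\mathcal F|\le N_1+1$ and $|\mathcal S|\le k(N_2+1)$, some learner maps $n$ noisy examples to $\operatorname{conv}\mathcal F$ with the following guarantee. It achieves (3) with probability at least $\frac34$ whenever (2) holds with amplification at most $\sigma$, every group has a $\gamma$-anchor in $\mathcal S$, and $L^*(\tau-\epsilon)<\infty$. Then*

$$\xi<\frac{16\epsilon}\sigma\qquad\text{and}\qquad n\ge\frac{\sigma^2}{1500\,\epsilon^2}\Big(\log N_1+\frac{\tau^2k\log N_2}\gamma\Big).$$

For these class sizes and $\delta=\frac14$, we have $d_{\mathcal F}=O(\log N_1)$ and $d_{\mathcal S}=O(\log N_2)$. The upper and lower bounds therefore agree up to absolute constants.

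If $M$ is known, the first term suffices. One inverts $M$, as in Mozannar et al. (2020) and Celis et al. (2021a), and applies (7) below. The second term is thus the price of not knowing the noise. It leaves the order of the sample complexity unchanged exactly when $\tau^2k\log N_2=O(\gamma\log N_1)$.

### 4.5 Connection to privacy

Suppose that respondents misreport their group through an unknown invertible channel, and a curator then applies randomised response. The composition is again an invertible channel, so Theorem 3 applies with $\xi=0$. Correcting only for the published privacy noise gives fairness for the *reported* groups, whereas Algorithm 1 gives fairness for the true groups. The algorithm only post-processes the released data, so it preserves their differential privacy guarantee.

## 5 Conclusion and future work

Fairness on the true groups can be guaranteed from one noisy categorical attribute, with no knowledge of the noise rates. Under an anchor condition, we determined the statistical cost of this ignorance up to a constant factor.

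The level $\xi$ of instance dependence remains an input. Our lower bound concerns worst-case classes, noise with $\sigma^2\ge4k$, and learners that return mixtures of $\mathcal F$. We do not know whether the dependence on $\kappa$ in Theorem 3 is optimal, or whether $\hat\Lambda^\sharp$ can be computed efficiently for large $k$. An empirical evaluation is also left for future work.

## Appendix A: Proofs of the results in §4

### A.1 Proof of Lemma 1

The matrix $M_{ba}=\pi_aT_{ab}/q_b$ is invertible and row-stochastic. It satisfies

$$q_b\Big(\tilde D_b(S)-\sum_aM_{ba}D_a(S)\Big)=\mathbb E\big[(T_{Ab}(Z)-T_{Ab})\,1_S(Z)\big].$$

View both sides as vectors indexed by $b$. By the triangle inequality, the right side has $\|\cdot\|_q$-norm at most $\xi P(S)$. Squaring gives (2). ∎

### A.2 Proof of Theorem 2

**(a)** An invertible matrix preserves the span. Hence every explanation $D'$ of $\tilde D$, including $D$, has $\mathcal K(D')=\mathcal K(\tilde D)$. This set contains every $D'_a$, which gives the claim.

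**(b)** By (a), the equivalence says that $\Lambda_D=\Lambda_D^*$. This holds if $\mathcal K(D)$ is the convex hull of the groups. Otherwise, take $Q\in\mathcal K(D)$ outside the hull. Separation in $L^1(P)$ gives a bounded $h$, which we rescale into $[0,1]$, with $Qh>\max_aD_ah$. Then

$$\Lambda^*_D(h)\ge Qh-\min_aD_ah>\Lambda_D(h).$$

**(c)** We first record a way to construct explanations.

(†) Suppose that $\tilde D_b=\sum_aM'_{ba}D'_a$ for probability measures $D'_a$ and an invertible row-stochastic $M'$. Then the groups $D'_a$, with base rates $q^\top M'$, explain $\tilde D$.

Indeed, these base rates are positive because $M'$ has no zero column, and the resulting marginal of $Z$ is $P$.

Let $k=2$. If $\tilde D_1=\tilde D_2$, both scores vanish. Otherwise $\mathcal K(\tilde D)$ is a segment containing these two distinct points. Its endpoints explain $\tilde D$ by (†), and they attain $\Lambda^*_{\tilde D}$.

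Let $k\ge3$, and put

$$\Theta=\{\theta:\mathbf 1^\top\theta=1,\ D_\theta\ge0\}.$$

This convex set contains $\Delta$, so $\pi$ is an interior point relative to the hyperplane $\mathbf 1^\top\theta=1$. Choose finitely many points of $\Theta$ whose measures form an $\epsilon/4$-net of $\mathcal K(D)$ in total variation.

Take any pair $\theta,\theta'$ of these points. Move each by at most $\epsilon/4$ in $\ell_1$, within $\Theta$, so that $v_1=\theta-\pi$ and $v_2=\theta'-\pi$ are linearly independent. Extend them by short vectors $v_3,\dots,v_{k-1}$ to a basis of $\mathbf 1^\perp$. Put $v_k=-s\sum_{i<k}v_i$ for a small $s>0$. The points $\pi+v_i$ then form a nondegenerate simplex in $\Theta$ with $\pi$ in its interior.

Now keep $A$ with probability $\lambda$, and otherwise replace it by an independent draw from $\pi$. The rows of the resulting $M$ are $\lambda e_b+(1-\lambda)\pi$. For small $\lambda>0$, they lie in all of the finitely many simplices constructed above. Their barycentric coordinates in any one simplex form an invertible row-stochastic matrix, so (†) turns that simplex into an explanation.

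For any $h$, the two measures attaining $\Lambda_D^*(h)$ are each within $\epsilon/2$ of a vertex of one such simplex. Thus $\Lambda^\sharp_{\tilde D}(h)\ge\Lambda^*_D(h)-\epsilon$. ∎

### A.3 Proof of Theorem 3

We use a weighted relative deviation bound. Its proof is a standard symmetrisation, in the manner of Panchenko (2003).

**Lemma 7.** *Let $Z_1,\dots,Z_n$ be independent, let $c_1,\dots,c_n\in\mathbb R$, and let $\mathcal G$ be a class of $\{0,1\}$-valued functions. With probability at least $1-\sqrt2\,\Pi_{\mathcal G}(2n)e^{-t}$, every $g\in\mathcal G$ satisfies*

$$\Big(\sum_ic_i\big(g(Z_i)-\mathbb Eg(Z_i)\big)\Big)^2\le4t\sum_ic_i^2\big(g(Z_i)+\mathbb Eg(Z_i)\big).$$

*Proof.* The function $\phi(x,y)=\exp(x^2/(4y))$, with $\phi(0,0)=1$, is jointly convex. Let the $Z'_i$ be independent copies and the $\varepsilon_i$ independent random signs. Write $g_i=g(Z_i)$ and $g'_i=g(Z'_i)$. Jensen's inequality and symmetry give

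$$\mathbb E\sup_g\phi\Big(\sum_ic_i(g_i-\mathbb Eg_i),\sum_ic_i^2(g_i+\mathbb Eg_i)\Big)\le\mathbb E\sup_g\phi\Big(\sum_i\varepsilon_ic_i(g_i-g_i'),\sum_ic_i^2(g_i+g_i')\Big).$$

Given both samples, the supremum on the right has at most $\Pi_{\mathcal G}(2n)$ distinct terms. In each term, the first argument $x$ is subgaussian with variance proxy the second argument $y$, because $(g_i-g_i')^2\le g_i+g_i'$. For $y>0$ and an independent standard normal $N$,

$$\mathbb E\,e^{x^2/(4y)}=\mathbb E\,e^{Nx/\sqrt{2y}}\le\mathbb E\,e^{N^2/4}=\sqrt2.$$

Markov's inequality completes the proof. ∎

We will also use the following fact: if $x,y\ge0$ and $(x-y)^2\le4s(x+y)$, then $|\sqrt x-\sqrt y|\le2\sqrt s$, and hence $x\le2y+8s$.

**Step 1: the good event.** We apply Lemma 7 as follows.

- To each of the $k$ indicators $1[\tilde A=b]$, with $t=d_{\mathcal S}$.
- To the error indicators of $\mathcal F$, with $t=d_{\mathcal F}$.
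- Conditionally on the noisy attributes, when all $n_b>0$, with weights $c_i=w_{\tilde A_i}/n_{\tilde A_i}$. We use the class $\mathcal S$ and $t=d_{\mathcal S}$ for each $w\in\{e_1,\dots,e_k,w^1,\dots,w^k\}$. We use the class $\{h_f:f\in\mathcal F\}$ and $t=d_{\mathcal F}$ for each $w\in\{w^1,\dots,w^k\}$.

These $4k+1$ applications fail with total probability at most $(4k+1)\sqrt2\,\delta/(16k)\le\delta/2$.

Let $w^*$ be a row of $M^{-1}$ of largest norm $\|\cdot\|$. We also require

$$\nu(w^*)\ge\|w^*\|,\qquad\nu(w^a)\le G\|w^a\|\quad\text{for all }a.\tag{4}$$

This is immediate for the exact seminorm. For the randomised one, $\langle g_j,w\rangle\sim N(0,\|w\|^2)$ given the sample. The first inequality fails with probability at most $2^{-J}\le\delta/4$. The second fails with probability at most $2kJe^{-G^2/8}=\delta/4$.

From now on, assume that all these events hold.

If the algorithm abstains in step 1, then (a) and (c) are trivial. This cannot happen under the hypothesis of (b). To see this, note that $e_b=\sum_aM_{ba}w^a$ gives $q_b^{-1/2}\le\sigma$. Since $\sigma\sqrt{d_{\mathcal S}/n}\le10^{-3}$, we get

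$$\sqrt{\hat q_b}\ge1/\sigma-2\sqrt{d_{\mathcal S}/n}\ge4\sqrt{d_{\mathcal S}/n}.$$

We may therefore assume that all $n_b\ge16d_{\mathcal S}$. Then $\frac12\sqrt{\hat q_b}\le\sqrt{q_b}\le\frac32\sqrt{\hat q_b}$. Consequently,

$$\|w\|_q\le2\|w\|,\qquad\|w^a\|\le\tfrac32\sigma,\qquad\frac1{n_b}\le\frac{9\sigma^2}{4n}.$$

Write $U_b=U_{e_b}$. The applications with $w=e_b$ give

$$\hat D_b(S)+\tilde D_b(S)\le U_b(S)\le6\tilde D_b(S)+32d_{\mathcal S}/n_b.\tag{5}$$

In particular, $P(S)\le\frac94U_{\hat q}(S)$.

By (2) and Cauchy–Schwarz, every measurable $S$ satisfies

$$|\tilde D_{w^a}(S)-D_a(S)|\le\xi\|w^a\|_qP(S)\le2\xi\|w^a\|P(S).$$

Define $p^a\in\Delta$ by $p^a_b=(w^a_b)^2/(\hat q_b\|w^a\|^2)$. Then $\sum_b(w^a_b)^2U_b(S)/n_b=\|w^a\|^2U_{p^a}(S)/n$. The applications with $w=w^a$ now give

$$|\hat D_{w^a}(S)-D_a(S)|\le\|w^a\|\,\rho(p^a,S)\qquad(S\in\mathcal S),\tag{6}$$

$$|\hat D_{w^a}h_f-D_ah_f|\le\|w^a\|\,\zeta\qquad(f\in\operatorname{conv}\mathcal F).\tag{7}$$

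**Step 2: parts (a) and (c).** Since $D_a(S)\ge0$, inequality (6) shows that $w^a/\|w^a\|\in\mathcal B$. By (4), the vector $w^*/\|w^*\|$ is feasible in step 3. Its coordinates sum to $1/\|w^*\|$, so $\hat R\ge\|w^*\|$.

If $\hat R=\infty$, there is nothing to prove. Otherwise every $w^a$ lies in $\hat{\mathcal K}$, because $\mathcal B$ is convex and contains $0$. Thus $W=M^{-1}$ is admissible in the definition of $\hat\Lambda^\sharp$, and (7) proves (a).

For (c), the minimum in step 6 is attained because $\mathcal F$ has finitely many patterns on the sample. Empirical and true errors differ by at most $\sqrt{8d_{\mathcal F}/n}\le\zeta$, which gives the claim.

**Step 3: a stability inequality.** Fix a frame as in (b). For $r\in\mathbb R^k$, let $m_+(r)$ and $m_-(r)$ be the maximum and minimum of $\langle\cdot,r\rangle$ on $\Theta_{\mathcal T}$. Let $t(r)=m_+(r)-m_-(r)$.

Take $R>0$ and $w\in R\mathcal B$. Write $w=\sum_a\theta_aw^a$, so that $\theta=M^\top w$, and put $s=\mathbf 1^\top w=\mathbf 1^\top\theta$. We claim that

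$$\langle\theta,r\rangle\le s\,m_+(r)+65\,\eta\,t(r)\,\big(R+2\sigma\|\theta\|_1\big).\tag{8}$$

Abbreviate $t=t(r)$. Linear programming duality gives sets $S_j\in\mathcal T$ and coefficients $c_j\ge0$ such that

$$m_+(r)-r_a=\sum_jc_jD_a(S_j)\qquad\text{for every }a.$$

By Carathéodory's theorem for cones, we may use at most $k$ sets. The left side lies in $[0,t]$, since $e_a\in\Theta_{\mathcal T}$. Each $S_j$ has mass at least $\gamma$ in some group, so $c_j\le t/\gamma$. Hence $\sum_jc_j\le kt/\gamma$.

By (2), we have $\tilde D_b(S)\le\sum_aM_{ba}D_a(S)+\sigma\xi P(S)$. Since $\sigma\xi\le1$, this gives $\sum_jc_j\tilde D_b(S_j)\le2t$. By (5), every $p\in\Delta$ therefore satisfies

$$\sum_jc_jU_p(S_j)\le12t+\frac{72\,\sigma^2k\,d_{\mathcal S}}{\gamma n}\,t\le13t.$$

Cauchy–Schwarz now yields

$$\sum_jc_j\rho(p,S_j)\le2\sqrt{\frac{d_{\mathcal S}}n}\sqrt{\frac{kt}\gamma}\sqrt{13t}+65\,\xi t\le65\,\eta t.\tag{9}$$

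Let $p$ witness that $w/R\in\mathcal B$. By (6),

$$D_\theta(S_j)\ge-R\,\rho(p,S_j)-2\sigma\sum_a|\theta_a|\,\rho(p^a,S_j).$$

Multiply by $c_j$ and sum over $j$. The left side becomes $s\,m_+(r)-\langle\theta,r\rangle$, and (9) bounds the right side. This proves (8).

**Step 4: the size of $\hat R$.** Apply (8) with $r=\operatorname{sign}(\theta)$. Then $|m_+(r)|\le\kappa$ and $t(r)\le2\kappa$. Since $260\kappa\sigma\eta\le\frac12$, rearranging gives

$$\|\theta\|_1\le2\kappa|s|+260\,\kappa\eta R.\tag{10}$$

Let $w$ be feasible in step 3. Using (4), and then (10) with $R=1$,

$$1\le\nu(w)\le\tfrac32G\sigma\|\theta\|_1\le3G\kappa\sigma|s|+0.39.$$

Thus $|s|\ge1/(5G\kappa\sigma)$, and so $\hat R\le5G\kappa\sigma$.

**Step 5: part (b).** Let $w\in\hat{\mathcal K}$. With $s=1$ and $R=\hat R$, inequality (10) gives $\|\theta\|_1\le4\kappa$. Then (8) and (7) give

$$\langle\theta,r\rangle\le m_+(r)+845\,G\kappa\sigma\eta\,t(r),\qquad|\hat D_wh_f-D_\theta h_f|\le6\kappa\sigma\zeta.\tag{11}$$

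Take $r=(D_ah_f)_a$, so that $t(r)=\Lambda_{\mathcal T}(f)$. Apply (11) to $w$ with $r$, and to $w'$ with $-r$. Adding the results gives

$$\hat D_wh_f-\hat D_{w'}h_f\le(1+1690\,G\kappa\sigma\eta)\,\Lambda_{\mathcal T}(f)+12\kappa\sigma\zeta.$$

Finally, $2\hat R\zeta\le10G\kappa\sigma\zeta$. This proves (b). ∎

### A.4 Proof of Corollary 4

By Borel–Cantelli, the good event of A.3 almost surely holds for all large $n$. The set $\Theta$ from A.2 is compact, by linear independence.

Fix $\epsilon>0$. The points of the hyperplane $\mathbf 1^\top\theta=1$ at $\ell_1$-distance exactly $\epsilon$ from $\Theta$ form a compact set. Each such point has $D_\theta(S)<0$ for some $S$ in the generating algebra. By compactness, a finite family $\mathcal T$ of these sets excludes them all.

The set $\Theta_{\mathcal T}$ is convex and contains $\Theta$, so it lies within distance $\epsilon$ of $\Theta$. Each member of $\mathcal T$ has positive mass in some group. Hence, for large $n$, the family $\mathcal T$ is a frame in $\mathcal S_n$ with parameters independent of $n$. For this frame, $\eta\to0$ and $\zeta\to0$.

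We have

$$\operatorname{dist}_1(\theta,\Theta_{\mathcal T})=\max_{\|r\|_\infty\le1}\big(\langle\theta,r\rangle-m_+(r)\big).$$

Since $\epsilon$ is arbitrary, (11) shows that

$$\operatorname{dist}_1(M^\top w,\Theta)\to0,\qquad|\hat D_wh_f-D_{M^\top w}h_f|\to0,\tag{12}$$

uniformly in $w\in\hat{\mathcal K}$ and $f$. Also $\hat R\zeta\to0$. This proves the claim about $\hat\Lambda$.

Now suppose that $\hat\Lambda^\sharp(f_n)>\Lambda^\sharp_{\tilde D}(f_n)+\epsilon$ along a subsequence, as witnessed by admissible matrices $W_n$. Pass to a further subsequence along which $W_nM\to\Gamma$ and $W_n^{-1}\to M'$. The rows of $\Gamma$ lie in $\Theta$. The matrix $M'$ is row-stochastic, and it is invertible because $M'\Gamma=M$. By (†), the rows of $\Gamma$ define an explanation $D'$. By (12), the witnessed values equal $\Lambda_{D'}(f_n)+o(1)$. This contradicts $\Lambda_{D'}\le\Lambda^\sharp_{\tilde D}$.

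For the reverse inequality, compactness of $\mathcal K(\tilde D)^k$ gives finitely many explanations whose largest disparity is within $\epsilon$ of $\Lambda^\sharp_{\tilde D}(f)$ for every $f$. They all induce the same sampling law. Theorem 3(a) and Borel–Cantelli, applied to each of them, show that eventually $\hat\Lambda^\sharp\ge\Lambda^\sharp_{\tilde D}-\epsilon$. ∎

### A.5 Proof of Corollary 5

The anchors form a $(\gamma,1)$-frame with $\Lambda_{\mathcal T}=\Lambda_D$. For small $c$ and large $C$, the hypotheses give

$$G\sigma\eta\le\frac{\epsilon}{3400\,\tau},\qquad G\sigma\zeta\le\frac\epsilon{44}.$$

By Theorem 3(b), every $f$ with $\Lambda_D(f)\le\tau-\epsilon$ has $\hat\Lambda(f)\le\tau$. Since $\sigma\ge1$, we also have $2\zeta\le\epsilon$. Parts (a) and (c) now give (3). ∎

### A.6 Proof of Theorem 6

Put $\lambda=\sqrt k/\sigma\le\frac12$. Let $T$ be the symmetric channel with rows

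$$T_a=\lambda e_a+(1-\lambda)\mathbf 1/k.$$

Its entries are at least $1/(2k)$. With uniform base rates, $M=T$ and $w^a=\mathbf 1/k+(e_a-\mathbf 1/k)/\lambda$. The squared amplification is $1+(k-1)/\lambda^2\le\sigma^2$.

**Reduction to testing.** We give two constructions. Each consists of a null instance and a family of alternatives, with the following properties.

- The class $\mathcal F$ contains $f_0\equiv0$. Its other members all have the same error, which is at most $L(f_0)-\frac14$.
- Under the null, each of the other members has positive rate $\frac12+\tau+\epsilon$ in group 1, and $\frac12$ in every other group.
- Under each alternative, one of the other members has disparity $\tau-\epsilon$.

Let $\omega$ be the weight that $\hat f$ puts on $f_0$. Under the null, (3) forces $\omega\ge\epsilon/(\tau+\epsilon)>9\epsilon$. Under an alternative, it forces $\omega\le4\epsilon$. The null sample law and the uniform mixture of the alternative sample laws are therefore at total variation distance at least $\frac12$. So their $\chi^2$-divergence is at least 1.

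Let $1+\psi_j$ be the likelihood ratio of one observation under alternative $j$ against the null. The usual second-moment identity (Ingster and Suslina, 2003) gives

$$2\le1+\chi^2=\mathbb E_{j,j'}\big(1+\mathbb E_0[\psi_j\psi_{j'}]\big)^n,\tag{13}$$

where $j,j'$ are independent and uniform.

**Construction 1: a hidden fair classifier.** Let $A$ be uniform, and let $Y$ be an independent fair bit. Using an independent fair coin, set $H=A$ or $H=0$. Let $X=(H,V)$ with $V\in\{0,1\}^{N_1}$, and put $\mu_Y=\frac14+\frac Y2$.

Under the null, given $(A,Y,H)$, the bits $V_i$ are independent with mean

$$\mu_Y+2(\tau+\epsilon)\,1[H=1].$$

Alternative $j\in[N_1]$ adds $-4\epsilon\,1[H=0]\,(1[A=1]-1/k)$ to the mean of $V_j$. In all cases $\tilde A$ is drawn from $T_A$.

Let $\mathcal F$ consist of $f_0$ and the maps $f_i=V_i$. Each $f_i$ has error $\frac14$, because the shifts do not depend on $Y$, while $f_0$ has error $\frac12$. The null group rates are as required. Alternative $j$ lowers the disparity of $f_j$ by $2\epsilon$. The class $\mathcal S$ consists of the sets $\{H=a\}$ for $a\in[k]$, which are $\frac12$-anchors.

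Since $\mathbb P[A=1\mid\tilde A=b]-1/k=\lambda(1[b=1]-1/k)$, we obtain

$$\psi_j=-4\epsilon\lambda\,1[H=0]\,\Big(1[\tilde A=1]-\frac1k\Big)\frac{V_j-\mu_Y}{3/16}.$$

These functions are orthogonal under the null, and

$$\mathbb E_0\psi_j^2\le\frac{128}3\cdot\frac{\epsilon^2\lambda^2}k\le\frac{43\epsilon^2}{\sigma^2}.$$

Thus (13) gives $2\le1+N_1^{-1}\exp(43n\epsilon^2/\sigma^2)$, that is,

$$n\ge\frac{\sigma^2\log N_1}{43\,\epsilon^2}.\tag{14}$$

**The condition on $\xi$.** Pair the clean law of alternative 1 with the noisy law of the null. They have the same marginal $P$, because $\psi_1$ averages to zero over $\tilde A$.

On $\{H=0\}$, each noisy group of the null coincides with $P$. When $\tilde A=b$, we have $|\psi_1|\le16\epsilon\lambda\,|1[b=1]-1/k|$. With $M=T$, the left side of (2) is therefore at most

$$\frac{256\,\epsilon^2\lambda^2}k\,P(S)^2=\Big(\frac{16\epsilon}\sigma\Big)^2P(S)^2.$$

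If $\xi\ge16\epsilon/\sigma$, this pair is an admissible instance with the same sample law as the null. The learner would need both $\omega>9\epsilon$ and $\omega\le4\epsilon$, each with probability at least $\frac34$. This is impossible.

**Construction 2: hidden anchors.** Let $H$ be uniform on $[k]$. Independently, let $V$ consist of $N_2$ independent Bernoulli$(\gamma)$ bits. Given $(H,V)$, let $Y$ have mean $\frac12+(\tau+\epsilon)1[H=1]$.

Put $X=(H,V,Y)$ and $\mathcal F=\{f_0,f_1\}$, where $f_1(X)=Y$. Then $L(f_1)=0$ and $L(f_0)\ge\frac12$. Let $\mathcal S$ consist of all sets $\{H=c\}$ and $\{H=c,V_i=1\}$.

Under the null, $A=H$ and the channel is $T$. The sets $\{H=c\}$ are anchors of mass one.

The alternatives are indexed by $j=(j_2,\dots,j_k)\in[N_2]^{k-1}$. Put

$$s=\frac{2\epsilon}{(k-1)(\tau-\epsilon)},\qquad\text{so that}\qquad s\le\min\Big\{\frac1{2k},\frac{5\epsilon}{k\tau}\Big\}.$$

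If $H=c\ne1$ and $V_{j_c}=0$, set $A=1$ with probability $s/(1-\gamma)$, independently of everything else. In all other cases set $A=H$. The channel has rows

$$T'_1=T_1,\qquad T'_c=\frac{T_c-sT_1}{1-s}\quad(c\ne1).$$

These rows are nonnegative because $s\le1/(2k)$. We now check that each alternative is admissible.

- *Disparity.* Group 1 has base rate $(1+(k-1)s)/k$. Hence $f_1$ has disparity $(\tau+\epsilon)/(1+(k-1)s)=\tau-\epsilon$.
- *Anchors.* The set $\{H=1\}$ is an anchor for group 1, of mass at least $\frac9{11}$. The set $\{H=c,V_{j_c}=1\}$ is an anchor for group $c\ne1$, of mass $\gamma/(1-s)$.
- *Amplification.* The noisy base rates remain uniform. The new noise matrix has columns $(1+(k-1)s)T_1$ and $T_c-sT_1$ for $c\ne1$. The rows of its inverse are $(w^1+s\sum_{c\ne1}w^c)/(1+(k-1)s)$ and $w^2,\dots,w^k$. These are convex combinations of the old rows, so the amplification is at most $\sigma$.

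The law of $Z$ is the same in every instance. Under alternative $j$, the law of $\tilde A$ given $Z$ is $T_1$ when $H=1$. When $H=c\ne1$, it is

$$T_c+\frac s{1-s}\cdot\frac{V_{j_c}-\gamma}{1-\gamma}\,(T_c-T_1).$$

We have $\sum_b(T_{cb}-T_{1b})^2/T_{cb}\le4k\lambda^2$. Since the bits of $V$ are independent,

$$0\le\mathbb E_0[\psi_j\psi_{j'}]\le v\sum_{c\ne1}1[j_c=j'_c],$$

where

$$v=\frac{4\lambda^2s^2\gamma}{(1-s)^2(1-\gamma)}\le15\lambda^2s^2\gamma\le\frac{375\,\epsilon^2\gamma}{k\tau^2\sigma^2}.$$

The events $j_c=j'_c$ are independent, each with probability $1/N_2$. So (13) gives

$$2\le(1+e^{nv}/N_2)^{k-1}\le\exp(ke^{nv}/N_2).$$

Since $N_2\ge4k^2$, this forces $e^{nv}\ge\sqrt{N_2}$. Therefore

$$n\ge\frac{\sigma^2\tau^2k\log N_2}{750\,\gamma\epsilon^2}.\tag{15}$$

Averaging (14) and (15) completes the proof. ∎
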